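# Generalization Errors and Learning Curves for Multi-task Gaussian Processes with Unknown Task Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much $M$ secondary tasks help a primary task in Gaussian process (GP) regression when their correlations with it must be learned. The covariance function is known but arbitrary. The prior on the correlations is also arbitrary, provided the multiple correlation stays away from one. The secondary tasks are either mutually uncorrelated, each with its own inputs and noise level, or have known mutual correlations and share their inputs.

When $\log M$ is small compared with the effective degrees of freedom of the primary data, the Bayes error is that of a multi-task GP with known *equivalent correlations*. These solve a variational problem; where it has competing solutions, we obtain lower and upper bounds. For test inputs outside the training set there is an explicit extra term, which is negligible for random inputs, a power-law spectrum and bounded eigenfunctions. In that setting, with abundant secondary data, we find exact asymptotic minimax learning curves for dense and for sparse correlations. The sparse curve has a jump.

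## 1 Introduction

Chai [1] bounded the benefit that a secondary task brings to a primary task in the multi-task GP of [2]. Ashton and Sollich [3] gave approximate learning curves for any number of tasks. Both analyses give the learner the task correlations, and [3] proposes the case of learned correlations for future work. This case matters because correlations can be hard to infer [4], and the benefit of a secondary task may be lost in inferring them. Existing results include a decomposition of the risk into an oracle gain and an estimation penalty [5], and oracle inequalities for tuned multi-task ridge regression [6]. They do not give the best achievable error when the cost of estimation is as large as the benefit.

We find that error in the setting of section 2.1. Theorem 1 says that uncertainty about the correlations acts by replacing their squares with a vector $q$. This vector maximizes the information shared by the primary and secondary data, less a cost determined by the prior. If the secondary tasks are uncorrelated and share their inputs and noise level, the problem collapses to the two-task model of [1] with one equivalent correlation.

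The closest mathematical results are the replica formulas for linear regression, predicted in [7] and proved for i.i.d. priors and Gaussian designs in [8, 9]. They have been extended to certain designs with a common column covariance [10], to rotationally invariant designs at high noise [11], and to time series [12]. Here each secondary task contributes a column with its own covariance. These covariances need not commute, and the prior need not factorize. For Gaussian priors, such designs can be handled by random matrix theory [13]. Jumps caused by sparsity are known in linear regression [14, 15].

The proof uses interpolation [16, 17] and the contact-point argument of the Hamilton–Jacobi method [18]. It also splits the prior into pieces of low complexity, in the spirit of [19]. The main new steps are a Fisher information identity for non-commuting covariances (Lemma 2) and error bounds that permit an order parameter of growing dimension.

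## 2 Preliminaries and problem statement

### 2.1 Model and setup

The primary function $f_T$ and the secondary functions $f_1,\dots,f_M$ are zero-mean GPs with covariance function $k$. The secondary functions are independent. Given $w\in\mathbb R^M$, all the functions are jointly Gaussian, with

$$\mathbb E[f_T(x)f_m(x')\mid w]=w_m\,k(x,x').$$

The vector $w$ is drawn from a prior $P$ on the ball $|w|^2\le 1-\eta$, where $\eta\in(0,1)$.

Task $T$ is observed at $n$ locations $X_T$ with Gaussian noise of variance $\sigma^2>0$. Task $m$ is observed at locations $X_m$ with noise variance $\sigma_m^2$. Its data explain the covariance

$$h_m(x,x')=k(x,X_m)\,[k(X_m,X_m)+\sigma_m^2I]^{-1}k(X_m,x').$$

We also allow *abundant* secondary data, meaning that $f_m$ is known and $h_m=k$.

Two further cases reduce to this one.

* Suppose the secondary tasks have a known invertible covariance matrix and share their locations. A linear change of basis makes that matrix the identity and the noise covariance diagonal. Then $|w|$ is the multiple correlation of task $T$ with the other tasks.
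* With abundant data and $k$ of infinite rank, that matrix may also be unknown. The secondary functions determine it by the law of large numbers, and we condition on it.

Put $K=k(X_T,X_T)$ and

$$A=K(K+\sigma^2I)^{-1},\qquad D=\operatorname{tr}A,$$

$$H_m=(K+\sigma^2I)^{-1/2}\,h_m(X_T,X_T)\,(K+\sigma^2I)^{-1/2}.$$

Thus $D$ is the effective number of degrees of freedom, and $0\preceq H_m\preceq A\preceq I$. We write $H(q)=\sum_mq_mH_m$. The entrywise product of vectors is $v\circ v'$, and $v^2=v\circ v$.

Let $y$ and $Z=(Z_1,\dots,Z_M)$ be the whitened primary and secondary data. Given $w$, each is standard Gaussian, and their cross-covariance is $W_w=(w_1W_1,\dots,w_MW_M)$ with $W_mW_m^{\mathsf T}=H_m$. Hence $W_vW_{v'}^{\mathsf T}=H(v\circ v')$. Even with abundant data, the likelihood involves only a finite-dimensional projection of $Z$.

**Problem statement.** We ask for the smallest mean squared error on task $T$ attainable from $(y,Z)$ when $P$ is known but $w$ is not.

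### 2.2 Generalization errors

Let $p$ be the test distribution, with $\int k(x,x)\,p(dx)<\infty$. The Bayes error is

$$\epsilon_T^{P}=\int \mathbb E\operatorname{Var}(f_T(x)\mid y,Z)\,p(dx).$$

If $w$ is known, the error depends only on $q=w^2$, and we write it as $\epsilon_T(q)$. It is the error of a single-task GP with covariance function $k-\sum_mq_mh_m$. The vector $q$ ranges over $\mathcal Q=\{q\ge0:\sum_mq_m\le1-\eta\}$. For known $w$, the mutual information between $y$ and $Z$ is the convex function

$$\mathcal I(q)=-\tfrac12\log\det(I-H(q)).$$

Let $\hat p$ be the empirical distribution of $X_T$. When $p=\hat p$, the single-task error $\epsilon_T(0)$ equals $\sigma^2D/n$. For other $p$, let $k_T$ be the single-task posterior covariance function and set

$$\omega=\Big\|\int k_T(\cdot,x)\otimes k_T(\cdot,x)\,(p-\hat p)(dx)\Big\|_1 .$$

This is the trace norm on the reproducing kernel Hilbert space $\mathcal H$ of $k$. It measures how well $X_T$ represents $p$, and section 5 bounds it.

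### 2.3 Gaussian channels

For $s\in[0,\infty)^M$, the *side channel* reveals $\sqrt{s_m}\,w_m+z_m$ for each $m$, where $z$ is standard Gaussian. Define

$$\psi_w(s)=\mathbb E_z\log\int\exp\Big(\sum_m s_mw_mv_m+\sqrt{s_m}\,z_mv_m-\tfrac12s_mv_m^2\Big)P(dv),\qquad \psi=\mathbb E\,\psi_w .$$

For a function $\varphi$ of $s$, write $\varphi^*(q)=\sup_{s\ge0}[\tfrac12s\cdot q-\varphi(s)]$.

We interpolate using the data $(\sqrt t\,y+\sqrt{1-t}\,\xi,\ Z)$ together with the side channel, where $\xi$ is fresh standard Gaussian noise. This replaces $H_m$ by $tH_m$. Let $\Lambda(t,s)$ be the log-likelihood ratio of these data against the model $w=0$, and let $F=\mathbb E\Lambda$. Then $F(0,s)=\psi(s)$ and $F(1,0)=I(y;Z)$.

Let $\bar w$ and $\Gamma$ be the posterior mean and covariance of $w$. Realize the side channel as Brownian motions with drifts $w_m$, observed up to times $s_m$. Itô's formula gives the standard identities (see also [20, 21])

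$$\partial_{s_m}F=\tfrac12\mathbb E\bar w_m^2,\qquad \partial_{s_m}\partial_{s_l}F=\tfrac12\mathbb E\,\Gamma_{ml}^2,\qquad \partial_{s_m}\psi_w=\mathbb E[w_m\bar w_m-\tfrac12\bar w_m^2\mid w],\tag{1}$$

the last at $t=0$. By the Schur product theorem, $F$ is convex in $s$. For $e\in[0,1]^M$ the same calculation gives

$$\Lambda(t,s+be)-\Lambda(t,s)=\tfrac12\int_0^b e\cdot\bar w(t,s+ue)^2\,du+\zeta,\qquad \mathbb E\zeta^2\le b.\tag{2}$$

Finally, suppose $t'\le t$ and $s'\le s$. Realize the data at $(t',s')$ by degrading those at $(t,s)$. Then $X=\Lambda(t,s)-\Lambda(t',s')$ satisfies $\mathbb Ee^{-X}=1$, so

$$\mathbb E|X|\le\mathbb EX+2.\tag{3}$$

Throughout sections 3 and 4, $C$ denotes a constant depending only on $\eta$.

## 3 Generalization error

Define the sets of channel strengths

$$\mathcal S_c=\{(\operatorname{tr}BH_m)_{m\le M}:\ 0\preceq B\preceq cI\}$$

and the cost

$$R_w(q)=\max_{s\in\mathcal S_{2/\eta}}\big[\tfrac12s\cdot q-\psi_w(s)\big].\tag{4}$$

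The *equivalent squared correlations* are the maximizers of $\mathcal I-R_w$ over $\mathcal Q$. Let $Q_\delta(w)$ be the set of $q\in\mathcal Q$ at which this function is within $\delta D$ of its maximum.

**Theorem 1.** *For all $\eta,\delta\in(0,1)$ there is a constant $C_0(\eta,\delta)$ such that every model of section 2.1 with $D\ge C_0\log(M+1)$ satisfies the following.*

*(a) The information shared by the primary and secondary data obeys*

$$\Big|\,I(y;Z)-\mathbb E\max_{q\in\mathcal Q}\,[\mathcal I(q)-R_w(q)]\,\Big|\le\delta D .$$

*(b) With $r=\delta\sigma^2D/n+2\omega/\eta$,*

$$\mathbb E\min_{q\in Q_\delta(w)}\epsilon_T(q)-r\ \le\ \epsilon_T^P\ \le\ \mathbb E\max_{q\in Q_\delta(w)}\epsilon_T(q)+r .$$

The constant does not depend on the prior, the covariance function, the locations or the noise levels. The two bounds in (b) can separate when there are competing maximizers, as at the jump in section 4. Section 3.5 shows that for $p=\hat p$ they agree at most noise levels.

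### 3.1 A Fisher information identity

Put

$$J_t(q)=\partial_t\,\mathcal I(tq)=\tfrac12\operatorname{tr}\big[H(q)(I-tH(q))^{-1}\big].$$

This is convex in $q$. Since $2\partial_{q_m}J_t=\operatorname{tr}H_m(I-tH(q))^{-2}$, we have $2\nabla J_t(q)\in\mathcal S_{1/\eta^2}$ for $q\in\mathcal Q$. Similarly, $2\nabla\mathcal I(q)\in\mathcal S_{1/\eta}$.

**Lemma 2.** *For every prior, every $t\in(0,1]$ and every $s\ge0$,*

$$\big|\partial_tF-\mathbb EJ_t(\bar w^2)\big|\le CD\,(\mathbb E\|\Gamma\|)^{1/2}.$$

*In particular, $|\partial_tF|\le CD$.*

*Proof.* Replacing $(H_m,A)$ by $(tH_m,tA)$ reduces the claim to $t=1$. Conditioning on the side channel and applying Jensen's inequality reduces it to $s=0$.

Let $\langle\cdot\rangle$ average over a posterior sample $v$, and put $\tilde v=v-\bar w$. Define

$$U_v=(I-H(v^2))^{-1},\qquad u_v=U_v(y-W_vZ),\qquad \bar u=\langle u_v\rangle,$$

$$G=(I-H(\bar w^2))^{-1},\qquad B_v=I-H(v\circ\bar w).$$

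The likelihood ratio $L_v$ has $\nabla_y\log L_v=y-u_v$ and $\nabla_Z\log L_v=W_v^{\mathsf T}u_v$. By de Bruijn's identity and $\mathbb E\,y\cdot\bar u=n$,

$$2\partial_tF=\mathbb E|y-\bar u|^2=\mathbb E|\bar u|^2-n .$$

Also $2J_1(\bar w^2)=\operatorname{tr}G-n$. We must therefore compare $\mathbb E|\bar u|^2$ with $\mathbb E\operatorname{tr}G$.

*Remainders.* Write $|x|_A=|A^{1/2}x|$. Since $0\preceq H_m\preceq A\preceq I$, we have $|H(a)x|_A\le\|a\|_1|x|_A$. Hence $G$ and $B_v$ have norm at most $C$ for this seminorm. If $x$ and $a$ do not depend on $v$, and $|a|\le1$, then for any vector $g_v$,

$$\big|\langle x^{\mathsf T}H(a\circ\tilde v)g_v\rangle\big|\le|x|_A\Big(\sum_m|\langle\tilde v_mg_v\rangle|_A^2\Big)^{1/2}\le\|\Gamma\|^{1/2}\,|x|_A\,\langle|g_v|_A^2\rangle^{1/2}.\tag{5}$$

Given $w$, both $y$ and $u_w$ are centred Gaussian with covariance at most $I/\eta$. So $|y|_A$, $|u_w|_A$, $|u_v|_A$ and $|\bar u|_A$ all have fourth moment at most $CD^2$. When $x$ and $g_v$ are formed from these vectors using $G$, $B_v$ and $B_w$, the expectation of (5) is at most $CD(\mathbb E\|\Gamma\|)^{1/2}$. We write $\simeq$ for equality up to such terms.

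*Integration by parts.* A derivative in the data acts by

$$\partial\langle g\rangle=\langle\partial g\rangle+\langle(g-\langle g\rangle)\,\partial\log L_v\rangle .$$

In particular $\partial G=\langle\dot G_v\,\partial\log L_v\rangle$, where $\dot G_v=2GH(\bar w\circ\tilde v)G$. Given $w$, Gaussian integration by parts yields

$$\mathbb E[u_w\cdot f]=\mathbb E[\nabla_y\cdot f],\qquad \mathbb E[y\cdot f]=\mathbb E[(\nabla_y+W_w\nabla_Z)\cdot f].$$

The first formula, with $f=Gy$, gives

$$\mathbb E[y\cdot G\bar u]=\mathbb E\operatorname{tr}G+\mathbb E\langle(y-u_v)^{\mathsf T}\dot G_vy\rangle\simeq\mathbb E\operatorname{tr}G.\tag{6}$$

In the second take $f=G\bar u$. This depends only on the data, so $W_w$ may be replaced by $W_{\bar w}$. The resulting operator sends $\log L_v$ to $y-B_vu_v$. Therefore

$$\begin{aligned}\mathbb E[y\cdot G\bar u]&=\mathbb E\big\langle\operatorname{tr}GU_vB_v+(y-B_vu_v)^{\mathsf T}[G(u_v-\bar u)+\dot G_v\bar u]\big\rangle\\&\simeq\mathbb E\operatorname{tr}GU_wB_w-\mathbb E[u_w\cdot B_wGu_w]+\mathbb E\langle u_v^{\mathsf T}B_vG\bar u\rangle.\end{aligned}\tag{7}$$

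The first formula, with $f=B_wGu_w$, gives

$$\mathbb E[u_w\cdot B_wGu_w]=\mathbb E\operatorname{tr}B_wGU_w+\mathbb E\big\langle(y-u_v)^{\mathsf T}[B_w\dot G_v-H(w\circ\tilde v)G]u_w\big\rangle .$$

So the first two terms in the last line of (7) cancel up to remainders. Since $B_v=G^{-1}-H(\bar w\circ\tilde v)$, the third is $\simeq\mathbb E|\bar u|^2$. Comparison with (6) finishes the proof. □

### 3.2 A lower bound

**Proposition 3.** *For every prior and every $q\in\mathcal Q$, with $s=2\nabla\mathcal I(q)$,*

$$F(1,0)\ge\mathcal I(q)-\tfrac12s\cdot q+\psi(s)-CD^{4/5}.$$

*Proof.* Follow the path $s(t)=\lambda\mathbf 1+2\int_t^1\nabla J_\tau(q)\,d\tau$. By (1), Lemma 2 and the convexity of $J_t$,

$$\frac d{dt}F(t,s(t))\ge J_t(q)-\nabla J_t(q)\cdot q-CD(\mathbb E\|\Gamma\|_F^2)^{1/4}.$$

For each $t$, (1) gives $\int_0^L\mathbb E\|\Gamma\|_F^2\,d\lambda\le1$. Integrate over $t$ and average over $\lambda\in[0,L]$. At the endpoints, $F(1,\lambda\mathbf 1)\le F(1,0)+L/2$ and $F(0,s(0))\ge\psi(s)$. The total loss is at most $L/2+CDL^{-1/4}$. Take $L=D^{4/5}$. □

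### 3.3 An upper bound

The matching bound needs concentration. Put $\mathcal T=\mathcal S_{4/\eta^2}+[0,D]\mathbf 1$, and define

$$d(s,s')=\sup_{w\in\operatorname{supp}P}\sum_mw_m^2|s_m-s'_m|,\qquad \Delta=\sup_{t\in[0,1],\,s\in\mathcal T}\mathbb E|\Lambda(t,s)-F(t,s)| .$$

**Proposition 4.** *Suppose $\mathcal T$ contains a $\theta D$-net for $d$ with $N$ points. Then for $1\le b\le L\le D$,*

$$F(1,0)\le\max_{\mathcal Q}\,[\mathcal I-\psi^*]+CD\Big[\frac LD+L^{-1/4}+\theta+N\Big(\frac\Delta b+\sqrt{\frac bL}+\frac1{\sqrt b}\Big)\Big].$$

*Proof.* Define

$$\Phi_t(s)=\max_{q\in\mathcal Q}\big[\tfrac12s\cdot q-\mathcal I(q)+\mathcal I(tq)\big],$$

$$V(t)=\max_{s\in(1-t)\mathcal S_{1/\eta^2},\ \lambda\ge0}\Big[F(t,s+\lambda\mathbf 1)-\Phi_t(s)-\frac{\lambda^2}{2L}\Big].$$

The function $V$ is Lipschitz, and $V(1)\ge F(1,0)$. For any $s$, the point $q=2\nabla\psi(s)$ lies in $\mathcal Q$, and convexity of $\psi$ gives $\psi(s)-\Phi_0(s)\le\mathcal I(q)-\psi^*(q)$. Hence $V(0)\le\max[\mathcal I-\psi^*]+L/8$. It remains to bound $V'$.

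Fix $t$ and a maximizer $(s,\lambda)$. Evaluate posterior quantities at $(t,s+\lambda\mathbf 1)$, and put $q=\mathbb E\bar w^2$ and $g=\nabla J_t(q)$. The pair $(s+2hg,\lambda)$ is admissible at time $t-h$. By the convexity of $J_t$, as $h\downarrow0$,

$$\Phi_{t-h}(s+2hg)\le\Phi_t(s)+h\,[g\cdot q-J_t(q)]+o(h).$$

The corresponding change in $F$ is $h[g\cdot q-\partial_tF]+o(h)$. Thus, wherever $V'$ exists,

$$V'(t)\le\partial_tF-J_t(q).\tag{8}$$

Let $f(\lambda')=F(t,s+\lambda'\mathbf 1)$. This function is convex with $0\le f'\le\frac12$. Maximality gives $f'(\lambda)=\lambda/L$, even if $\lambda=0$. Hence $\lambda\le L/2$, and

$$0\le f(\lambda+x)-f(\lambda)-xf'(\lambda)\le x^2/(2L)\qquad(x\ge0).$$

It follows that $f''(\lambda)\le1/L$ and $f'(\lambda+b)-f'(\lambda)\le2b/L$. The first inequality says that $\mathbb E\|\Gamma\|_F^2\le2/L$. By Lemma 2, (8) and convexity,

$$V'(t)\le\mathbb E\big[\nabla J_t(\bar w^2)\cdot(\bar w^2-q)\big]+CDL^{-1/4}.$$

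Now $2\nabla J_t(\bar w^2)\in\mathcal T$, and $\bar w^2\le\langle v^2\rangle$ entrywise. So the expectation is at most

$$\theta D+\sum_{a\in\text{net}}\mathbb E|a\cdot(\bar w^2-q)|.\tag{9}$$

For a net point $a$, put $e=a/((4\eta^{-2}+1)D)$. Then $e\in[0,1]^M$, and $s+\lambda\mathbf 1+ue\in\mathcal T$ for $u\le b$. Adding $ue$ to the side channel reveals less than adding $b\mathbf 1$. It therefore changes $\bar w$ by at most $2[f'(\lambda+b)-f'(\lambda)]\le4b/L$ in mean square.

By (2), $e\cdot\bar w^2$ differs from $2/b$ times the increment of $\Lambda$ by at most $C(\sqrt{b/L}+b^{-1/2})$ in mean. The increment has mean absolute deviation at most $2\Delta$. Hence

$$\mathbb E|e\cdot(\bar w^2-q)|\le C\big(\Delta/b+\sqrt{b/L}+b^{-1/2}\big).$$

Insert this in (9) and integrate over $t$. □

### 3.4 Arbitrary priors

We next make Proposition 4 effective for any prior by revealing a small amount of information about $w$.

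**Lemma 5.** *For each $\theta>0$ there is $N=N(\theta,\eta)$ with these properties.*

*(a) The unit ball splits into at most $(M+1)^N$ classes. For a prior carried by one class, $\mathcal T$ contains a $\theta D$-net for $d$ with at most $N$ points.*

*(b) $\mathcal T$ contains a $\theta D$-net for the maximum norm with at most $(2M+1)^N$ points.*

*Proof.* Write $H_m=A^{1/2}E_mA^{1/2}$ with $0\preceq E_m\preceq I$. Then $\operatorname{tr}BH_m$ is the Frobenius product of $A^{1/2}B$ and $E_mA^{1/2}$. Adding one coordinate for the constant term, we can write each $s\in\mathcal T$ as $s_m=CD\,\beta\cdot e_m$. Here the $e_m$ are fixed Euclidean vectors, and $|\beta|,|e_m|\le1$.

(a) We use Maurey's sampling argument [22]. Draw $j$ matrices independently, taking $e_me_m^{\mathsf T}$ with probability $w_m^2$ and zero otherwise. Their average has mean squared Frobenius distance at most $1/j$ from $\sum_mw_m^2e_me_m^{\mathsf T}$. Classify $w$ by the first index tuple $(m_1,\dots,m_j)$ that achieves this bound, with $e_0=0$. Throughout the class,

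$$\sum_mw_m^2\big((\beta-\beta')\cdot e_m\big)^2\le\max_{i\le j}\big((\beta-\beta')\cdot e_{m_i}\big)^2+4/\sqrt j .$$

Take $j$ large, place a fine grid on the $j$ numbers $\beta\cdot e_{m_i}$, and keep one point of $\mathcal T$ from each occupied cell. Cauchy–Schwarz gives the claim.

(b) This is the standard covering argument for linear classes [23]. Start from $\hat\beta=0$. Whenever $|(\beta-\hat\beta)\cdot e_m|>\tau$, add $\pm\tau e_m$ to $\hat\beta$ so as to reduce $|\beta-\hat\beta|^2$ by at least $\tau^2$. This stops within $\tau^{-2}$ steps. Keep one point of $\mathcal T$ for each final $\hat\beta$, and take $\tau=\theta/(2C)$. □

*Proof of Theorem 1(a).* We prove it with $\mathcal S_{2/\eta}$ in (4) replaced by any compact $\mathcal S$ satisfying $\mathcal S_{1/\eta}\subseteq\mathcal S\subseteq\mathcal S_{4/\eta}$. It suffices to show that the error is $o(D)$ along any sequence of models with $\log(M+1)/D\to0$.

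Fix $\theta\in(0,1)$, and set $N=N(\theta,\eta)$ and $\theta'=\theta^4/N^3$. Intersect the partitions that Lemma 5(a) gives for $\theta$ and $\theta'$. Let $c$ be the class of $w$. Its entropy is $o(D)$. Superscripts will indicate conditioning of the prior.

*The label.* In each class, take the product of a $\theta'$-grid of $[0,1]$ containing $0$ with the $\theta'D$-net of $\mathcal T$. Enumerate its points by $i$; their number is bounded along the sequence. Put

$$\ell_i=\lfloor\mathbb E[\Lambda^c(i)\mid w]\rfloor,\qquad \ell=(c,(\ell_i)_i).$$

By (3), $\mathbb E|\ell_i|\le CD$, so each $\ell_i$ has entropy $O(\log D)$. Thus $\operatorname{Ent}(\ell)=o(D)$.

*Concentration.* Given $w$, the data are Gaussian with covariance at most $2I$. The gradient of $\Lambda^c$ is the posterior mean of the gradient of the log-likelihood ratio for known $w$. Its expected squared norm is therefore at most $CD$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(\Lambda^c(i)\mid w)\le CD$. Moreover,

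$$\Lambda^\ell-\Lambda^c=\log\frac{\Pr(\ell\mid c,\text{data})}{\Pr(\ell\mid c)}$$

has mean absolute value at most $2\operatorname{Ent}(\ell)$. Hence

$$\mathbb E|\Lambda^\ell(i)-\ell_i|=o(D).\tag{10}$$

Compare an arbitrary $(t,s)$ with its nearest grid point through their coordinatewise minimum. Using (1), (3) and Lemma 2, we obtain

$$\mathbb E\Delta^\ell\le C\theta'D+o(D).\tag{11}$$

*The channel functions.* By (1), both $\psi_w^c$ and $\psi^\ell$ are $\frac32$-Lipschitz for the distance $d$ of the class. So (10) at $t=0$ gives

$$\mathbb E\sup_{\mathcal T}|\psi_w^c-\psi^\ell|\le C\theta'D+o(D).$$

Next, $\psi_w\ge\psi_w^c+\log\Pr(c)$ everywhere. In the other direction, Jensen's inequality gives, for each fixed $s$,

$$\mathbb E\exp(\psi_w(s)-\psi_w^c(s))\le\mathbb E\exp(\Lambda(0,s)-\Lambda^c(0,s))=1 .$$

The net of Lemma 5(b) at resolution $\theta'$ has $e^{o(D)}$ points. So the expected maximum of $(\psi_w-\psi_w^c)_+$ over this net is $o(D)$. Both functions are $\frac32$-Lipschitz in the maximum norm. Altogether,

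$$\mathbb E\sup_{\mathcal T}|\psi_w-\psi^\ell|\le C\theta'D+o(D).\tag{12}$$

*Conclusion.* Let $R^\ell(q)=\max_{s\in\mathcal S}[\frac12s\cdot q-\psi^\ell(s)]$, which is at most $(\psi^\ell)^*(q)$. Apply Propositions 3 and 4 to the prior given $\ell$, with $L=\theta D$ and $b=\theta^3D/N^2$. By (11),

$$\mathbb E\,\big|F^\ell(1,0)-\max_{\mathcal Q}[\mathcal I-R^\ell]\big|\le C\theta D+o(D).$$

By (12) we may replace $R^\ell$ with $R_w$. Finally, $\mathbb EF^\ell(1,0)-F(1,0)=I(\ell;y,Z)=o(D)$. Let $\theta\to0$. □

### 3.5 From information to error

*Proof of Theorem 1(b).* First take $p=\hat p$. Change the primary noise variance to $\sigma^2/x$, with $x\in[\frac12,2]$, and keep $R_w$ fixed. This changes $K+\sigma^2I$ and $D$ by at most a factor of two. The original $\mathcal S_{2/\eta}$ thus lies between the new $\mathcal S_{1/\eta}$ and $\mathcal S_{4/\eta}$, and the preceding proof applies.

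Put

$$j(q,x)=\tfrac12\log\det\Big(I+\frac x{\sigma^2}\Big[K-\sum_mq_mh_m(X_T,X_T)\Big]\Big).$$

Then $0\le\partial_xj\le D$ and $-2D\le\partial_x^2j\le0$. At this noise level, $\mathcal I(q)=j(0,x)-j(q,x)$. Therefore

$$\mathcal J(x):=I(f_T(X_T);y\mid Z)=j(0,x)-I(y;Z)=\mathbb E\min_q[j(q,x)+R_w(q)]+o(D).$$

The I-MMSE theorem [20] states that the mutual information across a Gaussian channel is concave in the signal-to-noise ratio, with derivative equal to half the minimum mean squared error. So $\mathcal J$ is concave, and

$$\mathcal J'(1)=\frac n{2\sigma^2}\epsilon_T^P,\qquad \partial_xj(q,1)=\frac n{2\sigma^2}\epsilon_T(q).$$

Let $h=\delta/4$, and let $q_\pm$ minimize $j(q,1\pm h)+R_w(q)$. Both belong to $Q_\delta(w)$. We obtain

$$\mathcal J'(1)\ge\frac{\mathcal J(1+h)-\mathcal J(1)}h\ge\mathbb E\,\partial_xj(q_+,1)-hD-o(D).$$

The chord on the left gives $\mathcal J'(1)\le\mathbb E\,\partial_xj(q_-,1)+hD+o(D)$. This proves (b) for $\hat p$.

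For general $p$, consider the residual of the single-task prediction at a test point $x_*$. Given $w$, it is independent of $y$. Its covariance with $Z$ is $C_w^{\mathsf T}k_T(\cdot,x_*)$, where $C_w$ is the cross-covariance of the whitened primary function with $Z$, a contraction into $\mathcal H$. Its conditional mean given $(w,y,Z)$ is

$$\big(C_w^{\mathsf T}k_T(\cdot,x_*)\big)\cdot(I-W_w^{\mathsf T}W_w)^{-1}(Z-W_w^{\mathsf T}y).$$

This has variance at most $\|k_T(\cdot,x_*)\|_{\mathcal H}^2/\eta$. The Bayes improvement over single-task prediction is the second moment of its posterior average. It is thus a quadratic form in $k_T(\cdot,x_*)$ of norm at most $1/\eta$.

Replacing $\hat p$ by $p$ therefore changes $\epsilon_T(0)-\epsilon_T^P$ by at most $\omega/\eta$. The same holds for $\epsilon_T(0)-\epsilon_T(q)$, by taking a point prior. □

To see that the bounds usually agree, take $p=\hat p$ and keep $R_w$ fixed. The function $g(x)=\min_q[j(q,x)+R_w(q)]$ is concave, with slopes in $[0,D]$. If $q$ is within $\delta D$ of the minimum at $x$, then

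$$\frac{g(x+h)-g(x)-\delta D}h\le\partial_xj(q,x)\le\frac{g(x)-g(x-h)+\delta D}h .$$

Take $h=\sqrt\delta\le\frac14$ and integrate over $x\in[\frac34,\frac32]$. The average gap between the two bounds in (b) is $O(\sqrt\delta)$ times the single-task error.

## 4 Equivalent correlations for particular priors

In this section, limits are taken along sequences with $\eta$ fixed and $\log(M+1)/D\to0$.

**Lemma 6.** *Let $\varphi$ be convex, with a subgradient in $\frac12\mathcal Q$ at every point. If $\mathbb E\sup_{\mathcal S_{2/\eta}}|\psi_w-\varphi|=o(D)$, then the conclusions of Theorem 1 eventually hold with $\varphi^*$ in place of $R_w$.*

*Proof.* Let $R\le\varphi^*$ be defined by (4) with $\varphi$ in place of $\psi_w$. Given $q$, put $s=2\nabla\mathcal I(q)$, and let $q'/2\in\frac12\mathcal Q$ be a subgradient of $\varphi$ at $s$. Convexity of $\mathcal I$ gives

$$\mathcal I(q)-R(q)\le\mathcal I(q)-\tfrac12s\cdot q+\varphi(s)\le\mathcal I(q')-\varphi^*(q').$$

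So $\mathcal I-R$ and $\mathcal I-\varphi^*$ have the same maximum at each noise level used in section 3.5. This gives (a), and the proof of (b) is unchanged. □

**Corollary 7.** *Suppose the $w_m$ are independent, with $|w_m|\le r_m$, $\sum_mr_m^2\le1-\eta$ and $\max_mr_m\to0$. Let $\psi_m$ be the function $\psi$ for the scalar prior of $w_m$. Then the conclusions of Theorem 1 eventually hold with the deterministic cost $\sum_m\psi_m^*(q_m)$. For tasks with $H_m\ne0$, every maximizer satisfies*

$$q_m=\mathbb E\big(\mathbb E[w_m\mid\sqrt{s_m}\,w_m+z_m]\big)^2,\qquad s_m=\operatorname{tr}H_m(I-H(q))^{-1}.$$

*Proof.* The function $\psi_w$ is a sum of independent terms. The $m$th vanishes at zero and is $\frac32r_m^2$-Lipschitz in $s_m$. Apply symmetrization and the contraction inequality for random signs $\varepsilon_m$ [24, Theorem 4.12]. With the vectors $e_m$ of Lemma 5, this gives

$$\mathbb E\sup_{\mathcal S_{2/\eta}}|\psi_w-\psi|\le CD\,\mathbb E\Big|\sum_m\varepsilon_mr_m^2e_m\Big|\le CD\max_mr_m .$$

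So Lemma 6 applies. At a maximizer, the inequalities in its proof are equalities. Thus $s=2\nabla\mathcal I(q)$ attains the supremum defining $\psi^*(q)$, and (1) gives the equations. □

In effect, each correlation is measured once in Gaussian noise. The precision $s_m$ of that measurement depends on the locations of all the tasks.

Now suppose the secondary tasks share their locations and noise level, so that all $h_m$ coincide. Everything then depends on the scalar $\sum_mq_m$, which we again call $q$. The function $\epsilon_T(q)$ is the two-task error at correlation $\sqrt q$, as studied in [1].

**Corollary 8.** *In this setting, fix $\rho\in(0,1)$. Suppose that $\operatorname{tr}H_1/D$ is bounded away from zero, $\omega=o(\sigma^2D/n)$ and $\epsilon_T(0)=O(\sigma^2D/n)$. Then*

$$\epsilon_T^P=\epsilon_T(q_\star)+o(\sigma^2D/n)$$

*in each of the following cases.*

*(a) $P$ is uniform on the sphere $|w|=\rho$, and $q_\star$ is the unique root in $[0,\rho^2]$ of*

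$$2\rho^2(\rho^2-q)\,\mathcal I'(q)=Mq.$$

*(b) $P$ is uniform on the vectors with $j$ entries equal to $\rho/\sqrt j$ and the rest zero. Here $j=o(M)$ and $j\log(M/j)/\mathcal I(\rho^2)\to\mu\in[0,\infty)\setminus\{1\}$. Then $q_\star=\rho^2$ if $\mu<1$, and $q_\star=0$ if $\mu>1$.*

*In both cases, $\epsilon_T^P$ is also the minimax error over the support of $P$.*

*Proof.* The model is invariant under orthogonal transformations of the secondary tasks, and $P$ is uniform on an orbit of a subgroup. The Bayes rule therefore has constant risk on the support, and so is minimax. Also $\psi_w(s\mathbf 1)=\psi(s\mathbf 1)$, which we abbreviate to $\psi(s)$. We use Lemma 6 with scalar $q$ and $s$.

The error $\epsilon_T(q)$ is a minimum of affine functions of $q$, so it is concave. It is also nonnegative and nonincreasing on $[0,1]$. Hence it is $\epsilon_T(0)/\eta$-Lipschitz on $[0,1-\eta]$, and it suffices to locate the near-maximizers.

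(a) Put $\varphi(s)=\frac12\rho^2s-\frac M2\log(1+\rho^2s/M)$, and let $g\sim\mathcal N(0,\rho^2I/M)$. Then $\psi-\varphi$ is the relative entropy of $\sqrt s\,w+z$ from $\sqrt s\,g+z$. The coupling $w=\rho g/|g|$ bounds this by $\rho^2s/M$. Since also $\psi\le\frac12\rho^2s$,

$$0\le\psi-\varphi\le\min\{s/M,\sqrt{Ms}\}\le s^{2/3}.$$

The transform is $\varphi^*(q)=-\frac M2[\log(1-q/\rho^2)+q/\rho^2]$ on $[0,\rho^2)$, and is infinite beyond. So

$$(\mathcal I-\varphi^*)'(q)=\frac{2\rho^2(\rho^2-q)\mathcal I'(q)-Mq}{2\rho^2(\rho^2-q)} .$$

Expanding in the eigenvalues of $H_1$ shows that the numerator has derivative at most $-\rho^2(1-\rho^2)\operatorname{tr}H_1$. The root is therefore unique, and $Q_\delta$ lies within $O(\sqrt\delta)$ of it.

(b) Put $\nu=j\log(M/j)$ and $\varphi(s)=(\frac12\rho^2s-\nu)_+$. The hypotheses give $\nu=O(D)$ and $j=o(D)$. The difference $\frac12\rho^2s-\psi(s)$ is the information that the side channel carries about $w$. It is at most $\log\binom Mj\le\nu+j$. Since $\psi\ge0$, we get $\psi\ge\varphi-j$.

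For the reverse bound, put $a=\rho\sqrt{s/j}$ and apply Jensen's inequality to the noise outside the true support. A random support contains a given set of $i$ indices with probability at most $(j/M)^i$. Hence

$$\psi(s)\le j\,\mathbb E\log\Big(1+\frac jMe^{a^2/2+az}\Big)\le\varphi(s)+j+\sqrt{js}.$$

Thus $\psi=\varphi+o(D)$ for $s=O(D)$. The transform is $\varphi^*(q)=\nu q/\rho^2$ on $[0,\rho^2]$, and is infinite beyond. The convex function $\mathcal I-\varphi^*$ lies below its chord, whose endpoint values are $0$ and $\mathcal I(\rho^2)-\nu$. These differ by an amount of order $D$, so $Q_\delta$ lies within $O(\delta)$ of the stated endpoint. □

## 5 Learning curves

Let $k(x,x')=\sum_i\kappa_i\phi_i(x)\phi_i(x')$, where the $\phi_i$ are orthonormal under $p$ and uniformly bounded. Assume $\kappa_i\sim\kappa i^{-\alpha}$ with $\alpha>1$. Fix $\sigma^2$, and draw the points of $X_T$ independently from $p$. Put

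$$D_n=\frac{\pi}{\alpha\sin(\pi/\alpha)}\Big(\frac{\kappa n}{\sigma^2}\Big)^{1/\alpha}.$$

**Lemma 9.** *In probability, $D/D_n\to1$, $n\epsilon_T(0)/(\sigma^2D_n)\to1$ and $n\omega/D_n\to0$. Moreover, $\epsilon_T(0)=O(D_n/n)$ outside an event of probability $o(1/n)$.*

*Proof.* Let $\Sigma$ and $\hat\Sigma$ be the second-moment operators of $k(\cdot,x)\in\mathcal H$ under $p$ and $\hat p$. Put $\lambda=\sigma^2/n$ and

$$E=(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}.$$

A Riemann sum gives $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\sim D_n$. The operator $E$ is a sum of independent centred terms of norm at most $a=O(D_n/n)$. Their total variance is at most $V=a\,\Sigma(\Sigma+\lambda)^{-1}$.

The intrinsic Bernstein inequality [25, Theorem 7.7.1] states that, for $\tau\ge\|V\|^{1/2}+a/3$,

$$\Pr(\|E\|>\tau)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\tau^2/2}{\|V\|+a\tau/3}\Big).$$

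It extends to our operators by finite-rank truncation. For fixed $\tau$, the bound is $o(1/n)$.

Next, $\mathbb E\|E\|_F^2=O(D_n^2/n)$. Separating the first $J$ eigenfunctions gives

$$\mathbb E\|E\|_1\le2\sqrt J\,\mathbb E\|E\|_F+2\sum_{i>J}\kappa_i/\lambda .$$

This is $o(D_n)$ if $J/D_n\to\infty$ slowly enough. The claims now follow from

$$D=\operatorname{tr}\hat\Sigma(\hat\Sigma+\lambda)^{-1},\qquad\epsilon_T(0)=\lambda\operatorname{tr}\Sigma(\hat\Sigma+\lambda)^{-1},$$

$$\omega=\lambda^2\big\|(\hat\Sigma+\lambda)^{-1}(\Sigma-\hat\Sigma)(\hat\Sigma+\lambda)^{-1}\big\|_1\le\frac{\lambda\|E\|_1}{1-\|E\|}\quad\text{if }\|E\|<1.\qquad\square$$

Under these assumptions, the term $\omega$ in Theorem 1 is negligible whatever the secondary locations are. With abundant secondary data, the whole learning curve is explicit.

**Corollary 10.** *Assume in addition that the secondary data are abundant and $\log(M+1)=o(D_n)$. For the priors of Corollary 8, the Bayes error averaged over $X_T$, which is also the minimax error, is*

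$$(1+o(1))\,(1-q_\star)^{1/\alpha}\,\frac{\sigma^2D_n}n,$$

*where $q_\star$ is as follows.*

*(a) For the sphere, with $M/D_n\to\mu\in[0,\infty]$, it is the root in $[0,\rho^2]$ of*

$$\rho^2(\rho^2-q)(1-q)^{1/\alpha-1}=\mu q,$$

*with $q_\star=0$ when $\mu=\infty$.*

*(b) For the sparse prior, with $j=o(M)$ and $j\log(M/j)/D_n\to\mu<\infty$, it equals $\rho^2$ if $\mu<\mu_c$ and $0$ if $\mu>\mu_c$, where*

$$\mu_c=\frac\alpha2\big[1-(1-\rho^2)^{1/\alpha}\big].$$

*Proof.* Here $\epsilon_T(q)$ is the single-task error for $(1-q)k$. Lemma 9, applied to that covariance function, gives

$$\frac{\epsilon_T(q)}{\epsilon_T(0)}\to(1-q)^{1/\alpha},\qquad\frac{2\mathcal I'(q)}{D_n}\to(1-q)^{1/\alpha-1}$$

in probability. By monotonicity, the convergence is uniform on $[0,\rho^2]$. Integrating gives $\mathcal I(\rho^2)/D_n\to\mu_c$. Corollary 8 now yields the claim in probability. The last statement of Lemma 9 and the bound $\epsilon_T^P\le\epsilon_T(0)\le\sum_i\kappa_i$ give convergence of the mean. □

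For example, take the Ornstein–Uhlenbeck covariance with uniform inputs on an interval, so that $\alpha=2$, and let $\rho^2=3/4$. Known correlations halve the single-task error. If only $\rho$ is known, the full benefit survives when $M=o(\sqrt n)$. None of it survives when $M/\sqrt n\to\infty$ with $\log M=o(\sqrt n)$, although every secondary function is known exactly. In the sparse case, the error drops by a factor of two as $D_n$ passes $2j\log(M/j)$.

**Conclusions.** In the setting of section 2.1, a multi-task GP with learned correlations behaves like one with known equivalent correlations. Chai [1] showed that abundant secondary data cannot replace missing primary data. Corollary 10 adds that the primary degrees of freedom limit how many secondary tasks can be exploited, and gives the exact trade-off.

The analysis takes the covariance function and noise levels as known. It does not cover secondary tasks that are both mutually correlated and observed at different locations. It gives no practical value for $C_0$, and it leaves open when the Bayes error can be attained efficiently.
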